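# Federated Submodular Maximization beyond Greedy: Lower Bounds on Clients and Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

Rafiey, Namani and Charalambides (2025) select $r$ of $m$ elements to maximize an average of private monotone submodular functions. Ignoring logarithms and factors of $r$, their algorithms match the greedy ratio with $(m/d)^2$ clients that upload $d$ bits each. We study what a better ratio costs when messages are arbitrary, rounds and computation are unlimited, and each client sends at most $d$ bits in total.

For every constant $\alpha>1-1/\mathrm e$, all large enough $r$, and $d$ at most a small constant times $m/r$, ratio $\alpha$ requires $\Omega(r(m/(rd))^3)$ clients, even for maximum coverage. The exponent grows without bound as $\alpha\to1$. We determine it exactly when an optimal set covers at least half of a large population and no client more than $\Delta$ times: for constant ratios close to $1$ and $d\ge C\log^2m$, it is $2\lceil\Delta/2\rceil$.

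For fixed $r$, the first jump in cost occurs exactly at the greedy ratio. Just above it, on well-scaled instances with a large population, the number of clients needed is $\tilde\Theta((m/d)^2)$ for coverage and $\tilde\Theta(m^2/d)$ for general submodular functions.

## 1. Introduction

Recommending movies, placing facilities and choosing venues all ask for a few items that serve many people. The objective in such tasks is usually monotone and submodular. With a budget of $r$ items, the greedy algorithm achieves the ratio
$$\gamma_r=1-(1-1/r)^r,$$
which decreases to $1-1/\mathrm e$ (Nemhauser et al., 1978).

In the federated setting, preferences stay on the clients' devices. Rafiey et al. (2025) run the greedy algorithm by asking $\tilde O(m^2r^2/(d^2\varepsilon^2))$ clients per round for $d$ marginal values each. Shorter messages are thus paid for with more clients. They test this trade-off on maximum coverage and facility location.

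For coverage, the usual obstacle to beating $1-1/\mathrm e$ is computational (Feige, 1998). If the optimum covers a constant fraction of the clients, a server with unlimited computation can find a nearly optimal set from the full data of $\tilde O(r)$ of them. We show that short messages create a second, unconditional obstacle at the same ratio.

**Problem definition and setting.** The ground set $E$ has $m$ elements, and client $i\in[n]$ holds a monotone submodular function $f_i$ with $f_i(\emptyset)=0$. The server wants to approximate
$$\mathtt{OPT}=\max_{|S|\le r}F(S),\qquad F(S)=\frac1n\sum_{i=1}^nf_i(S).$$
In a *coverage instance*, client $i$ holds a set $x_i\subseteq E$ and $f_i(S)=\mathbf 1[x_i\cap S\ne\emptyset]$. The instance has *overlap at most $\Delta$* if some optimal set $O$ satisfies $|x_i\cap O|\le\Delta$ for all $i$. Lower bounds for coverage also apply to facility location and to matroid constraints, which contain it as a special case.

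**Client participation and bit complexity.** We count the number $N$ of clients that ever speak, and the largest number $d$ of bits that one client sends over the whole execution. Clients may keep state and speak in many rounds.

### 1.1. Our contributions

- **A cubic lower bound.** For large enough $r$ and $d\le cm/r$, every constant ratio above $1-1/\mathrm e$ needs $\Omega(r(m/(rd))^3)$ clients on coverage instances. When $r=m^{o(1)}$ and $d\le m^{1-\Omega(1)}$, this is polynomially more than Algorithms 1–3 of Rafiey et al. use. In that range, their constant $1-1/\mathrm e$ cannot be improved within their budget.

- **Exact exponents under bounded overlap.** For ratios close to $1$, a one-round algorithm matches our lower bound in all three of $r$, $m$ and $d$, up to logarithms and under the conditions of Table 1. Every even exponent occurs.

- **A threshold exactly at the greedy ratio.** For fixed $r$ we determine the number of clients in a window just above $\gamma_r$. The answers for coverage and for general functions differ by a factor $d$. In particular, for general functions and $m^{\Omega(1)}\le d\le m^{1-\Omega(1)}$, no protocol beats $\gamma_r$ by a constant within the budget of Rafiey et al.

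The window is described by two further constants:
$$\beta_r=1-\Big(1-\frac1r\Big)\Big(1-\frac1{r-1}\Big)^{r-1},\qquad \beta'_r=1-\Big(1-\frac1{r-1}\Big)^{r}.$$
They satisfy $\gamma_r<\beta_r\le\beta'_r\le\beta_r+\frac1{\mathrm e\,r(r-1)}$.

| Objective | Ratio $\alpha$ | $r$ | Clients | Reference |
|---|---|---|---|---|
| General | below $\gamma_r$ | fixed | $\tilde O((m/d)^2)$ | Rafiey et al. |
| General | in $(\gamma_r,\beta_r)$ | fixed, $\ge2$ | $\tilde\Theta(m^2/d)$ | Theorem 5.2 |
| Coverage | in $(\gamma_r,\beta_r)$ | fixed, $\ge2$ | $\tilde\Theta((m/d)^2)$ | Theorem 5.2 |
| Coverage | above $\beta'_r$ | fixed, $\ge3$ | $\Omega((m/d)^3)$ | Corollary 3.3 |
| Coverage | above $1-1/\mathrm e$ | $\ge r_0(\alpha)$ | $\Omega(r(m/(rd))^3)$ | Corollary 3.3 |
| Coverage, overlap $\le2$ | in $(1-1/\mathrm e,1)$ | $\ge r_0(\alpha)$ | $\tilde\Theta(r(m/(rd))^2)$ | Corollary 4.2 |
| Coverage, overlap $\le\Delta$ | in $(1-4^{-t},1)$ | $\ge t$ | $\tilde\Theta(r(m/(rd))^t)$ | Corollary 4.2 |

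Table 1: Here $t=2\lceil\Delta/2\rceil$, the ratio $\alpha$ and the overlap $\Delta$ are constants, and $d\le cm/r$ for a small constant $c$. The population $n$ is large, and instances are well-scaled (Section 2). The upper bounds need $d\ge2r$ in Theorem 5.2 and $d\ge C\log^2m$ in Corollary 4.2.

### 1.2. Related work

Rafiey (2024) and Rafiey et al. (2025) give algorithms for this problem. Nemhauser & Wolsey (1978) determine how many value queries are needed to beat greedy, and $\beta_r$ is the ratio of their partial enumeration algorithm. Value-query bounds do not apply to a client that knows its whole function and may send any message about it. The communication bounds of Assadi & Khanna (2018) and Feldman et al. (2020) divide the ground set among the players, whereas here the objective is divided.

The closest lower bounds concern distributed estimation. Shamir (2014) and Braverman et al. (2016) study finding biased coordinates, and Steinhardt et al. (2016) study learning parities from short messages. Dagan & Shamir (2018) bound the total communication needed to detect weak correlations of any order when each machine holds many samples. Our correlations are strong and each client holds one sample, so the cap on each client is what matters.

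Our proofs use several known tools:

- Hypercontractivity is applied to short messages as in Gavinsky et al. (2007) and Verbin & Yu (2011).
- The treatment of interaction follows the spirit of Jayram (2009) and Braverman et al. (2016).
- The behaviour of OR under limited independence is studied by Linial & Nisan (1990) and Benjamini et al. (2012). Balkanski et al. (2017) use limited independence to build coverage functions that are hard to optimize from samples.
- Our algorithm combines the degree truncation of Bateni et al. (2017) with a truncated form of the estimator of Good & Toulmin (1956).
- Our general submodular instances use the polynomial of Shearer (1985); see also Scott & Sokal (2005).

## 2. Preliminaries

**Protocols.** At each step the server names a client, based on the random coins and the bits sent so far. That client sends one bit, which may depend on its input, the coins and all earlier bits. At the end the server outputs a set $S$ with $|S|\le r$. Messages from the server are free, and the server sees individual messages.

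In an *$(N,d)$-protocol*, every execution involves at most $N$ distinct clients, each sending at most $d$ bits. The protocol has *ratio $\alpha$* on a class of instances if $\mathbb E[F(S)]\ge\alpha\,\mathtt{OPT}$ on each of them. An algorithm with $T$ rounds, $K$ clients per round and $d$ bits per message is a $(TK,Td)$-protocol.

**Scaling.** Let $\lambda=\max_{i,e}f_i(\{e\})$. An instance is *well-scaled* if $\lambda\le1$ and $\mathtt{OPT}\ge1/2$. Any positive constant could replace $1/2$. All our hard instances have $\lambda\le\mathtt{OPT}=1$, so the additive sampling error of Rafiey et al. is also a multiplicative error on them. The notation $\tilde O$ and $\tilde\Theta$ hides powers of $\log m$.

## 3. Lower bounds for maximum coverage

We hide a set that covers every client but looks random when only a few of its elements are inspected.

**Definition 3.1.** Let $2\le k\le s$ and $0<p\le1/2$. An *$(s,k,p)$-pattern* is a distribution on the nonzero vectors of $\{0,1\}^s$ under which any $k-1$ coordinates are independent Bernoulli$(p)$ bits. Its *height* $B$ is its maximum density with respect to $s$ independent Bernoulli$(p)$ bits.

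**Three patterns.**

- *Single* is a uniformly random unit vector. It has $k=2$ and $p=1/s$.
- *Single-or-all*, for $s\ge3$ and $p=1/(s-1)$, is the all-ones vector with probability $p^2$ and a uniformly random unit vector otherwise. A coordinate equals one with probability $p^2+(1-p^2)/s=p$. Two coordinates both equal one with probability $p^2$. Hence $k=3$.
- *Parity* is a uniformly random vector of odd weight. It has $s=k$ and $p=1/2$.

The second pattern explains the cubic bound. A fraction of about $1/s^2$ of the clients cancels all pairwise evidence of the hidden set. Meanwhile, $s$ ordinary elements still cover only about a $1-1/\mathrm e$ fraction of the clients.

**Theorem 3.2.** *Take an $(s,k,p)$-pattern of height $B$ with $s\le r$. Let $L=\lfloor r/s\rfloor$ and $b=\lfloor m/r\rfloor$, and assume $4d\le pb$. For every $(N,d)$-protocol on $n$ clients there is a coverage instance with $\mathtt{OPT}=1$ on which*
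$$\mathbb E[F(S)]\le1-(1-p)^{r/L}+\frac1{pb}+\sqrt{\frac{r\ln(m+1)}{2n}}+6B\sqrt{\frac NL\Big(\frac{2d}{pb}\Big)^k}.$$
*The overlap of this instance is at most the largest weight in the support of the pattern.*

Say that ratio $\alpha$ *needs exponent $k$* if there are constants $c,C>0$ with the following property. Whenever $1\le d\le cm/r$ and $n\ge Cr\log m$, every $(N,d)$-protocol with ratio $\alpha$ on coverage instances with $\mathtt{OPT}=1$ has
$$N\ge c\,r\Big(\frac m{rd}\Big)^k.$$
If $n$ is smaller than this bound, even full participation does not suffice.

**Corollary 3.3.**

1. *For $\alpha>1-1/\mathrm e$ and $r\ge r_0(\alpha)$, ratio $\alpha$ needs exponent $3$. On instances of overlap $1$ it needs exponent $2$. The constants depend only on $\alpha$.*
2. *For $r\ge k\ge2$, every ratio $\alpha>1-4^{-k}$ needs exponent $k$. For even $k$ this holds on instances of overlap at most $k-1$. The constants depend only on $\alpha$ and $k$.*
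3. *For fixed $r\ge2$, every ratio $\alpha>\gamma_r$ needs exponent $2$. For fixed $r\ge3$, every ratio $\alpha>\beta'_r$ needs exponent $3$. The constants depend only on $\alpha$ and $r$.*

## 4. A matching algorithm under bounded overlap

Clients with large sets are cheaply covered by a few random elements. Every other client reports a random subset of its set, keeping each element with probability $\theta$.

Suppose a candidate $S$ meets a report in $Y$ elements. Then $(1-1/\theta)^Y$ is an unbiased estimate of the indicator that $S$ misses the client, but its variance can be enormous. We cut it off at an even degree $t$:
$$u(0)=1,\qquad u(y)=(1-1/\theta)^y\ \text{ for }1\le y\le t,\qquad u(y)=0\ \text{ for }y>t.$$
The resulting bias can only make a candidate look worse, and it vanishes for candidates of overlap at most $t$. Moreover, a candidate with unusually large variance also has large bias. These facts let the server search over all candidates with only a linear factor of $r$ in the sample size.

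**Algorithm 1** One-round coverage with $d$ bits

Input: an even integer $t\ge2$ and $\varepsilon\in(0,1/2)$.

1. Set $D=\lceil\frac{2m}{\varepsilon r}\ln\frac{\mathrm e}\varepsilon\rceil$, $\ \ell=\lfloor d/\lceil\log_2(m+1)\rceil\rfloor$, and $\theta=\min\{1,\ell/(6D)\}$.
2. Sample $N=\lceil2^{t+3}\theta^{-t}\varepsilon^{-2}\ln(2(m+1)^r/\varepsilon)\rceil$ distinct clients uniformly.
3. Each sampled client sets $x'_i=x_i$ if $|x_i|\le D$, and $x'_i=\emptyset$ otherwise. It forms $y_i$ by keeping each element of $x'_i$ independently with probability $\theta$.
4. The client replaces $y_i$ by $\emptyset$ if $|y_i|>\ell$, and sends $y_i$.
5. The server finds $\hat S$ minimizing $\hat U(S)=\frac1N\sum_iu(|y_i\cap S|)$ over all $|S|\le r$.
6. It pads $\hat S$ to size $r$, deletes $\lfloor\varepsilon r\rfloor$ uniformly chosen members, and adds $\lfloor\varepsilon r\rfloor$ independent uniform elements of $E$. It outputs the result.

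**Theorem 4.1.** *Fix $t$ and $\varepsilon$, and let $C=C(t,\varepsilon)$ be large enough. If $d\ge C\log^2m$ and $n\ge N$, then Algorithm 1 is an $(N,d)$-protocol with*
$$N=O\Big(r\log m\cdot\max\Big\{1,\frac{m\log m}{rd}\Big\}^t\Big).$$
*It satisfies $\mathbb E[F(S)]\ge\mathtt{OPT}-7\varepsilon$ on every coverage instance of overlap at most $t$. If also $d\ge C(m/r)\log m$, it does so on every coverage instance.*

The last statement is essentially due to Bateni et al. (2017). It shows that, up to logarithms, the range $d\le cm/r$ in our lower bounds is the whole range in which more than $\tilde O(r)$ clients are needed. Combining Theorem 4.1 with Corollary 3.3 gives exact exponents.

**Corollary 4.2.** *Fix $\Delta\ge1$, let $t=2\lceil\Delta/2\rceil$, and fix $\alpha\in(1-4^{-t},1)$. Suppose that $r\ge t$, that $C\log^2m\le d\le cm/r$, and that $n$ is large enough. The least $N$ that permits ratio $\alpha$ on well-scaled coverage instances of overlap at most $\Delta$ is*
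$$\tilde\Theta\Big(r\Big(\frac m{rd}\Big)^t\Big).$$
*For $\Delta\le2$ and $r\ge r_0(\alpha)$, this holds for every $\alpha\in(1-1/\mathrm e,1)$.*

## 5. The threshold at the greedy ratio

A coverage client that sends $d$ membership bits reveals its value on about $d^2$ pairs. General submodular functions do not allow this saving.

To prove it, we need a function that is perfect on many overlapping $r$-sets and has exactly the greedy value on unrelated ones. Shearer's polynomial from the Lovász local lemma provides such a function for every graph.

**Lemma 5.1.** *For every graph $G$ on $E$ and every $r\ge2$, there is a monotone submodular $f_G:2^E\to[0,1]$ with two properties. Every clique of size $r$ has value $1$, and every independent set $S$ has value $1-(1-1/r)^{|S|}$.*

We give each client a random union of cliques, one of which is shared by all clients.

**Theorem 5.2.** *Fix $r\ge2$ and $\alpha\in(\gamma_r,\beta_r)$. Suppose $2r\le d\le cm$ for a small constant $c=c(r,\alpha)$, and let $n$ be large enough. The least $N$ that permits ratio $\alpha$ on well-scaled instances is*
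$$\tilde\Theta\big((m/d)^2\big)\ \text{ for coverage},\qquad\tilde\Theta\big(m^2/d\big)\ \text{ for general monotone submodular functions}.$$
*Both lower bounds hold for every $\alpha>\gamma_r$. For every fixed $\alpha<\gamma_r$, $\tilde O(m/d)$ clients suffice in both cases.*

## 6. Conclusion and discussion

For fixed $r$, a total of $\tilde O(m)$ bits suffices below the greedy ratio, even when it is spread over many short messages. Above that ratio, coverage can still be solved with $\tilde O(m)$ bits from a few clients, but shortening their messages costs a superlinear factor in the number of clients.

**What remains open.** Without a bound on the overlap, we have no upper bound that matches the cubic lower bound for large $r$. We do not know whether any exponent independent of $r$ suffices for some constant ratio above $1-1/\mathrm e$. For fixed $r\ge3$, we locate the end of the quadratic regime for coverage only within the interval $[\beta_r,\beta'_r]$, which has length $O(r^{-2})$.

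**Computation and privacy.** Algorithm 1 uses exhaustive search and reads individual reports. The lower bounds apply in particular to efficient servers and to servers that see only aggregates.

## A. Missing proofs

We use three standard inequalities.

**Hypercontractivity** (O'Donnell, 2014, Theorem 10.21). Let $g$ be a polynomial of degree at most $j$ in independent Bernoulli$(p)$ bits, with $p\le1/2$. For every $q\ge2$,
$$\|g\|_q\le(q/p)^{j/2}\|g\|_2.\tag{1}$$

**Uniform convergence.** Let $f_1,\dots,f_n$ be i.i.d. random functions with values in $[0,1]$ and mean $\bar F$. There are at most $(m+1)^r$ feasible sets, so Hoeffding's lemma gives
$$\mathbb E\max_{|S|\le r}\big(F(S)-\bar F(S)\big)\le\sqrt{r\ln(m+1)/(2n)}.\tag{2}$$

**Bernstein's inequality.** Let the clients hold independent random variables with $|Z_i|\le M$. Suppose the variable of a uniformly random client has mean $U$ and second moment at most $\sigma^2$. The average $\hat U$ over $N$ distinct uniformly sampled clients satisfies
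$$\Pr\big[|\hat U-U|\ge\tau\big]\le2\exp\Big(-\frac{N\tau^2}{2\sigma^2+4M\tau/3}\Big).\tag{3}$$
Sampling without replacement is allowed because, by Maclaurin's inequality, it does not increase the moment generating function.

### A.1. Missing proofs from Section 3

Let $V_1,\dots,V_s$ be disjoint sets of size $b$. Let $\mu$ be the law of independent Bernoulli$(p)$ bits indexed by their union, where $0<p\le1/2$.

Let $1\le k\le s$, and let $\pi$ be a distribution on $\{0,1\}^s$ under which any $k-1$ coordinates are independent Bernoulli$(p)$. Assume its density with respect to independent Bernoulli$(p)$ bits is at most $B$. For $O\in V_1\times\dots\times V_s$, the law $\mu_O$ draws the coordinates in $O$ from $\pi$ and all others independently as in $\mu$.

**Lemma A.1.** *Consider a deterministic protocol on $N$ clients, each sending at most $d$ bits. Let $P_0$ and $P_O$ be the laws of its transcript when the inputs are i.i.d. from $\mu$ and from $\mu_O$. If $\zeta=2d/(pb)\le1/2$, then for uniformly random $O$,*
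$$\mathbb E_O\,\mathrm{TV}(P_0,P_O)\le6B\sqrt{N\zeta^k}.$$

*Proof.* The inputs that produce a given transcript form a product set $R_1\times\dots\times R_N$. Write $d\mu_O/d\mu=1+\psi_O$, so that $-1\le\psi_O\le B-1$. Define
$$a_i=\mathbb E_\mu[\psi_O\mid R_i],\qquad Q=\sum_ia_i^2.$$
Below, $\mathbb E_0$ denotes expectation over a transcript drawn from $P_0$.

**1. Reduction to single clients.** Fix $O$. We show that
$$\mathrm{TV}(P_0,P_O)\le3\sqrt{B\,\mathbb E_0Q}.\tag{4}$$
Put $\kappa=1/B$ and $w=\kappa/(1+\kappa)\le1/2$. Both $1+\psi_O$ and $1-\kappa\psi_O$ are probability densities with respect to $\mu$. The corresponding likelihood ratios of the transcript are
$$\Lambda=\prod_i(1+a_i),\qquad\Lambda'=\prod_i(1-\kappa a_i),$$
and so $\mathbb E_0\Lambda=\mathbb E_0\Lambda'=1$.

With weights $w$ and $1-w$, the numbers $1+a_i$ and $1-\kappa a_i$ have arithmetic mean $1$. Their weighted harmonic mean is
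$$1-\frac{\kappa a_i^2}{1+(1-\kappa)a_i}\ge1-a_i^2,$$
because $a_i\ge-1$. Their weighted geometric mean lies between these two means. Hence $H=\Lambda^w\Lambda'^{\,1-w}$ satisfies $0\le H\le1$ and $1-H\le Q$.

The weighted AM–GM inequality also gives
$$w\Lambda+(1-w)\Lambda'-w\big(\sqrt\Lambda-\sqrt{\Lambda'}\big)^2=2w\sqrt{\Lambda\Lambda'}+(1-2w)\Lambda'\ge H.$$
Taking expectations, $w\,\mathbb E_0(\sqrt\Lambda-\sqrt{\Lambda'})^2\le\mathbb E_0Q$.

Now $H$ lies between $\Lambda$ and $\Lambda'$, and $(1-\sqrt H)^2\le1-H$. In $L^2(P_0)$ we therefore have
$$\|\sqrt\Lambda-1\|_2\le\|\sqrt\Lambda-\sqrt H\|_2+\|\sqrt H-1\|_2\le\big(\sqrt{B+1}+1\big)\sqrt{\mathbb E_0Q}.$$
By Cauchy–Schwarz, $\mathrm{TV}(P_0,P_O)=\frac12\mathbb E_0|\Lambda-1|\le\|\sqrt\Lambda-1\|_2$. Since $B\ge1$, this proves (4).

**2. Averaging over the hidden set.** Let
$$\chi_A(x)=\prod_{e\in A}\frac{x_e-p}{\sqrt{p(1-p)}},\qquad W_j(R)=\sum_{|A|=j}\mathbb E_\mu[\chi_A\mid R]^2.$$
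For $J\subseteq[s]$, let $O_J$ be the set of entries of $O$ indexed by $J$. The independence assumption on $\pi$ gives
$$\psi_O=\sum_{|J|\ge k}h_J\chi_{O_J},\qquad\sum_Jh_J^2=\mathbb E_\mu\psi_O^2\le B.$$
By Cauchy–Schwarz, $a_i^2\le B\sum_{|J|\ge k}\mathbb E_\mu[\chi_{O_J}\mid R_i]^2$. A set of size $j$ can equal $O_J$ for at most one $J$, and it then does so with probability $b^{-j}$. For each fixed transcript, it follows that
$$\mathbb E_Oa_i^2\le B\sum_{j=k}^sb^{-j}W_j(R_i).\tag{5}$$

**3. Using the bit limit.** Let $g=\sum_{|A|=j}\mathbb E_\mu[\chi_A\mid R]\chi_A$, so that $\|g\|_2^2=W_j(R)$. Hölder's inequality and (1), with $q=2d$, give
$$W_j(R)=\mathbb E_\mu[g\mid R]\le\mu(R)^{-1/(2d)}(2d/p)^{j/2}\sqrt{W_j(R)}.$$
Thus $W_j(R)\le\mu(R)^{-1/d}(2d/p)^j$.

Fix the inputs of all clients except $i$. The protocol then branches only at bits sent by client $i$. It has at most $2^d$ possible transcripts, and their sets $R_i$ partition that client's input space. Hence $\mathbb E_0[1/\mu(R_i)]\le2^d$, and Jensen's inequality gives $\mathbb E_0W_j(R_i)\le2(2d/p)^j$.

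Since $P_0$ does not depend on $O$, inequality (5) yields
$$\mathbb E_O\mathbb E_0Q\le2BN\sum_{j\ge k}\zeta^j\le4BN\zeta^k.$$
Averaging (4) over $O$ and applying Jensen's inequality finishes the proof. □

*Proof of Theorem 3.2.* **The instance.** Choose $L$ disjoint blocks in $E$, each made of $s$ groups of $b$ elements. This is possible because $Lsb\le m$. In each block $j$, independently choose a tuple $O_j$ with one uniformly random element from each group.

Each client independently picks a uniform block $j$ and draws its set inside that block from $\mu_{O_j}$. The union of the $O_j$ has at most $r$ elements and meets every client's set in a sample of the pattern. This gives $\mathtt{OPT}=1$ and the claim about overlap.

Let $\bar F(S)$ be the probability, given the tuples $O_j$, that a fresh client is covered by $S$. By (2), it suffices to bound $\mathbb E[\bar F(S)]$ for the output $S$.

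**The value of the output.** Let $S_j$ be the part of $S$ in block $j$, and put
$$Y_j=(1-p)^{|S_j|}\,\mathbf 1[S_j\cap O_j\ne\emptyset]\in[0,1].$$
If $S_j$ avoids $O_j$, a client of block $j$ is uncovered with probability exactly $(1-p)^{|S_j|}$. In every case this probability is at least $(1-p)^{|S_j|}-Y_j$. Convexity and $\sum_j|S_j|\le r$ give
$$\bar F(S)\le1-(1-p)^{r/L}+\frac1L\sum_jY_j.\tag{6}$$

**Each tuple stays hidden.** Given the tuples, the inputs are i.i.d. We may therefore draw $N$ inputs in advance and hand them to clients in the order in which they are first named. This preserves the joint law of the tuples and the output.

Fix $j$. Condition on the coins, the other tuples, the block labels of these $N$ inputs, and the inputs outside block $j$. What remains is a deterministic protocol on the $N_j$ inputs of block $j$, and $O_j$ is still uniform.

If these inputs were drawn from $\mu$, the output would be independent of $O_j$. The mean of $Y_j$ would then be at most
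$$\max_{z\ge0}\frac{z(1-p)^z}b\le\frac1{pb}.$$
By Lemma A.1, the true conditional mean exceeds this by at most $6B\sqrt{N_j\zeta^k}$. Since $\mathbb EN_j=N/L$, Jensen's inequality gives
$$\mathbb EY_j\le\frac1{pb}+6B\sqrt{(N/L)\zeta^k}.$$
Together with (6) and (2), this proves the bound on average over instances, and hence for some instance. □

*Proof of Corollary 3.3.* Suppose a fixed pattern satisfies $\alpha\ge1-(1-p)^{r/L}+3\eta$ for a constant $\eta>0$. For small $c$ and large $C$, we have $4d\le pb$, and the first two error terms in Theorem 3.2 are each at most $\eta$. Ratio $\alpha$ then forces
$$N\ge L\Big(\frac\eta{6B}\Big)^2\Big(\frac{pb}{2d}\Big)^k.$$
This has the required form because $L\ge r/(2s)$ and $b\ge m/(2r)$.

For part 1, use single-or-all and single. If $r\ge s^2$, then $r/L\le s+1$. For both patterns $1-(1-p)^{s+1}\to1-1/\mathrm e$ as $s\to\infty$, so a large constant $s=s(\alpha)$ works.

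For part 2, use parity and $r/L\le2k$. When $k$ is even, an odd weight is at most $k-1$.

For part 3, use single and single-or-all with $s=r$, so that $L=1$. □

### A.2. Missing proofs from Section 4

*Proof of Theorem 4.1.* A list of at most $\ell$ elements fits in $d$ bits. The bound on $N$ follows from $D=O(m/r)$ and $\ell=\Omega(d/\log m)$.

The set formed in step 3 has expected size at most $\ell/6$. By the Chernoff bound, its size exceeds $\ell$ with probability at most $2^{-\ell}$. Since $N=O(m^{t+2})$ and $d\ge C\log^2m$, we have $N2^{-\ell}\le\varepsilon$. We may therefore ignore the replacement in step 4, at a cost of $\varepsilon$ in the expected value.

**1. The bias is one-sided.** Fix $S$ and a client. Let $X=|x'_i\cap S|$ and $Y=|y_i\cap S|$, so that $Y\sim\mathrm{Bin}(X,\theta)$. If $X=0$, then $u(Y)=1$. If $X\ge1$, then, since $t$ is even,
$$\mathbb E\,u(Y)=(1-\theta)^X\sum_{j=0}^t(-1)^j\binom Xj=(1-\theta)^X\binom{X-1}t\ge0.$$
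This vanishes if $X\le t$ or $\theta=1$.

Let $F'$ be the coverage function of the sets $x'_i$, and let $U(S)=\mathbb E\,\hat U(S)$. Then
$$U(S)\ge1-F'(S)\quad\text{for all }S.\tag{7}$$
Equality holds at an optimal set $O$ of overlap at most $t$. If $d\ge C(m/r)\log m$, then $\theta=1$, and equality holds at every set. In either case, fix an optimal $O$ for which equality holds.

**2. The mean controls the variance.** For $X\ge1$,
$$\mathbb E|u(Y)|=(1-\theta)^X\sum_{j=0}^t\binom Xj.$$
The sum is at most $2^t$ when $X\le t$. When $X>t$ it is at most $2^{t+1}\binom{X-1}t$, because every subset of $[X]$ of size at most $t$ lies in $T\cup\{X\}$ for some $t$-subset $T$ of $[X-1]$. So, for every $X\ge0$,
$$\mathbb E|u(Y)|\le2^{t+1}\big(1+\mathbb E\,u(Y)\big).$$
Since $|u|\le M:=\theta^{-t}$, the second moment for a random client is at most $2^{t+1}M(1+U(S))$.

Apply (3) with $\tau=\varepsilon(1+U(S))$. The failure probability is at most $2\exp(-N\varepsilon^2/(2^{t+3}M))\le\varepsilon/(m+1)^r$. Thus, with probability at least $1-\varepsilon$,
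$$|\hat U(S)-U(S)|\le\varepsilon\big(1+U(S)\big)\quad\text{for all }|S|\le r.$$
On this event, (7) gives
$$1-F'(\hat S)-2\varepsilon\le(1-\varepsilon)U(\hat S)-\varepsilon\le\hat U(\hat S)\le\hat U(O)\le1-F'(O)+2\varepsilon.$$
Hence $F'(\hat S)\ge F'(O)-4\varepsilon$.

**3. Clients with large sets.** Let $\nu$ be the fraction of clients with $|x_i|>D$. Then $\mathtt{OPT}\le F'(O)+\nu$.

If $\varepsilon r<1$, then $D\ge m$ and $\nu=0$. Otherwise $\lfloor\varepsilon r\rfloor\ge\varepsilon r/2$, and the random elements of step 6 miss such a client with probability at most $\exp(-D\varepsilon r/(2m))\le\varepsilon$.

A client counted by $F'(\hat S)$ stays covered with probability at least $1-\varepsilon$. On the event above, the expected value after step 6 is therefore at least
$$F'(\hat S)+\nu-\varepsilon\ge\mathtt{OPT}-5\varepsilon.$$
The two excluded events cost at most $2\varepsilon$ more. □

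*Proof of Corollary 4.2.* We have $t-1\le\Delta\le t$. The upper bound is Theorem 4.1 with $\varepsilon=(1-\alpha)/14$. The lower bound is part 2 of Corollary 3.3 with $k=t$. For the last sentence, use the overlap-one case of part 1. □

### A.3. Missing proofs from Section 5

*Proof of Lemma 5.1.* Let $\Gamma(a)$ be the neighbourhood of $a$, and write $S+a$ for $S\cup\{a\}$. Define
$$Z(S)=\sum_{I\subseteq S,\ I\text{ independent}}(-1/r)^{|I|}.$$
For $a\notin S$, this satisfies $Z(S+a)=Z(S)-\frac1rZ(S\setminus\Gamma(a))$.

Call $S$ *good* if $Z$ is positive on all its subsets. For good $S$ and $a\notin S$, put
$$\rho(a,S)=\frac{Z(S+a)}{Z(S)}=1-\frac1r\cdot\frac{Z(S\setminus\Gamma(a))}{Z(S)}\le1.$$

We first recall the standard fact that $\rho(a,T)\ge\rho(a,S)$ whenever $T\subseteq S$. The proof is by induction on $|S|$. Let $v_1,\dots,v_q$ be the neighbours of $a$ in $S$. Telescoping gives
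$$\frac{Z(S)}{Z(S\setminus\Gamma(a))}=\prod_{j=1}^q\rho\big(v_j,S\setminus\{v_1,\dots,v_j\}\big),$$
$$\frac{Z(T)}{Z(T\setminus\Gamma(a))}=\prod_{j:\,v_j\in T}\rho\big(v_j,T\setminus\{v_1,\dots,v_j\}\big).$$
All factors lie in $(0,1]$. By induction, each factor of the second product is at least the corresponding factor of the first. So the second product is at least the first, which proves the fact.

It follows that $S+a$ is good exactly when $S$ is good and $Z(S+a)>0$. Set $z(S)=Z(S)$ for good $S$, and $z(S)=0$ otherwise. Then, for every $S$ and every $a\notin S$,
$$z(S)-z(S+a)=\min\Big\{z(S),\ \frac1r\,z(S\setminus\Gamma(a))\Big\}.$$
The right side is nonnegative, so $z$ is nonincreasing. Consequently the right side is itself nonincreasing in $S$. Thus $f_G=1-z$ is monotone and submodular, with values in $[0,1]$.

A clique of size $r$ has $Z=0$ and hence value $1$. An independent set $S$ is good and has $Z(S)=(1-1/r)^{|S|}$. □

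*Proof of Theorem 5.2.* **Lower bounds.** The coverage bound is part 3 of Corollary 3.3.

For general functions, choose a prime $b\ge r$ with $m/(4r)\le b\le m/r$. Such a prime exists once $c$ is small, since then $m$ is large. Identify a subset of $E$ with $[r]\times\mathbb F_b$. A *line* is a set $\{(j,v+jv'):j\in[r]\}$ with $v,v'\in\mathbb F_b$. There are $b^2$ lines, and two elements lie on at most one common line.

Let $p=(\alpha-\gamma_r)/(4r^2)$, and choose a uniformly random line $O$. Each client receives $O$, and receives every other line independently with probability $p$. Its function is $f_G$, where $G$ is the union of the cliques on its lines. Then $F(O)=\mathtt{OPT}=1$ and $\lambda=1/r$.

If $|S|\le r$ and $|S\cap O|\le1$, then $S$ is independent in a fresh client's graph with probability at least $1-pr^2$. Its mean value is therefore at most $\gamma_r+pr^2$. An output that is independent of $O$ satisfies $|S\cap O|\ge2$ with probability at most $r^2/b^2$.

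Reduce to $N$ inputs as in the proof of Theorem 3.2. Apply Lemma A.1 with $s=k=1$, the single group consisting of all $b^2$ lines, and $\pi$ the point mass at $1$, so that $B=1/p$. Its condition $4d\le pb^2$ holds for small $c$. With (2), we get
$$\mathbb E[F(S)]\le\gamma_r+pr^2+\frac{r^2}{b^2}+\sqrt{\frac{r\ln(m+1)}{2n}}+\frac6p\sqrt{\frac{2Nd}{pb^2}}.$$
Each of the three middle terms is at most $(\alpha-\gamma_r)/4$. Ratio $\alpha$ therefore forces $Nd=\Omega(b^2)=\Omega(m^2)$.

**Upper bounds.** We implement partial enumeration. For each $a\in E$, start with $S_a=\{a\}$. In each of $r-1$ rounds, estimate $F(S_a+e)$ for all pairs $(a,e)$ to within a small constant $\eta$, and add to each $S_a$ the element with the largest estimate. Output the final set with the largest estimate.

An optimal set $O$ contains an element $a$ with $F(\{a\})\ge\mathtt{OPT}/r$. Since $|O\setminus S_a|\le r-1$, each round multiplies $\mathtt{OPT}-F(S_a)$ by at most $1-1/(r-1)$, up to an additive $2\eta$. The final selection loses at most $2\eta$ more. The output thus has value at least $\beta_r\mathtt{OPT}-2r\eta$.

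To obtain the estimates, let $g=\lfloor d/(2r)\rfloor\ge1$. In each round, draw a new uniform sample of distinct clients and divide it at random into teams of size $O(\log m)$.

- *General functions.* Use $\lceil m^2/g\rceil$ teams, each responsible for at most $g$ pairs. For each of its pairs, a client sends a random bit with mean $f_i(S_a+e)/r\in[0,1]$.
- *Coverage.* Divide $E$ into $\lceil m/g\rceil$ parts of size at most $g$, and use one team for each ordered pair of parts. A client sends the bit $f_i(S_a)$ for each $a$ in the first part, and the bit $f_i(\{e\})$ for each $e$ in the second. The OR of two such bits is $f_i(S_a+e)$.

No client sends more than $2gr\le d$ bits overall. By (3) and a union bound, all estimates are accurate with probability at least $1-\eta$. Since $\mathtt{OPT}\ge1/2$, a small constant $\eta$ gives ratio $\alpha$ with the stated numbers of clients.

Finally, run $r$ rounds of the first procedure from the empty set alone. This needs only $\lceil m/g\rceil$ teams per round, and accurate estimates give value at least $\gamma_r\mathtt{OPT}-2r\eta$. This proves the statement for $\alpha<\gamma_r$. □
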